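# Online Learning on a Graph with Bandit Feedback and Unknown Cut Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—In online node classification with bandit feedback, the learner is told only whether each prediction was correct. The best known regret bounds require tuning with the cut size of the comparator, which the learner does not know. We show that this tuning is unnecessary when the nodes and labels are arbitrary but fixed in advance. Let κ(Φ) be the largest number of parts into which a connected undirected weighted graph can be split by a cut of weight at most Φ. For c classes and a given horizon, we present one efficient algorithm whose number of mistakes is, with high probability, at most $L+\tilde O(\sqrt{c\kappa(\Phi)L}+c\kappa(\Phi))$. This holds for all labelings simultaneously, where Φ is the cut size of the labeling and L is its number of errors. The bound extends to general bounded losses. For those it is optimal up to logarithmic factors on every graph, if nodes may repeat, even among learners that know Φ and L. For classification losses, we prove matching lower bounds on unweighted bounded-degree graphs over an explicit range of L. We also show that the guarantee is impossible against an adversary that reacts to the predictions.

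*Keywords*—Online Learning on a Graph; Bandit Feedback; Model Selection; Regret Bound; Graph Cut Size

## I. INTRODUCTION

Algorithms for node classification with bandit feedback have to be told how complex the labels are. Gu and Han [11] proposed a spectral algorithm that uses d eigenvectors of the graph Laplacian. Their stated regret over T rounds is $O(cd\sqrt T\log T)$, plus a term proportional to $\sqrt T$ times a cut size. It assumes that the class probabilities are linear in those eigenvectors, and the exploration parameter depends on the norm of the unknown classifier. Herbster et al. [13] need no noise model. They obtain $\tilde O(\sqrt{c\Psi T})$ regret, where Ψ is a resistance-weighted cut size, with a learning rate tuned to Ψ. With a rate tuned for the simplest labelings, the bound becomes linear in Ψ.

Removing such tuning is the model selection problem for contextual bandits, posed by Foster, Krishnamurthy and Luo [8]. Marinov and Zimmert [16] proved that it has no solution for general policy classes, even with i.i.d. data. Positive results are known for action sequences with an unknown number of switches, for stochastic losses [5] and, recently, for an oblivious adversary [19]. In graph terms, these results concern a path whose nodes arrive from left to right.

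In this paper, we solve the problem for every connected undirected weighted graph and every arrival order, against an oblivious adversary. For a labeling u, let L(u) be its loss and let $\kappa_u=\kappa(\Phi(u))$, where Φ(u) is its cut size. Given only the graph, c, T and a confidence level, our algorithm has, with high probability, loss

$$\hat L\le L(u)+\tilde O\Big(\sqrt{c\,\kappa_u L(u)}+c\,\kappa_u\Big)\quad\text{for all }u. \tag{1}$$

It takes $O(c\log n)$ arithmetic operations per round on an n-node graph, after polynomial-time preprocessing. The bound has three consequences.

- The regret is $\tilde O\big(\sqrt{cT(d+\Phi(u)/\sigma_{d+1})}\big)$ for all d at once, where $\sigma_{d+1}$ is a Laplacian eigenvalue. Thus the quantities in [11] move under the square root, without a noise model or a choice of d.
- The model selection guarantee of [8] holds, up to logarithmic factors and against an oblivious adversary, for the nested classes of bounded-cut labelings of any such graph.
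- The horizon is replaced by the loss of the comparator. To our knowledge, this is new even for ordinary bandits with an unknown number of switches.

Section IV shows that (1) is optimal up to logarithmic factors on every graph for general losses with repeated nodes. For classification losses, it shows the same on unweighted bounded-degree graphs over a range of noise levels.

The closest earlier work is that of Zhang [19], who bounds the expected switching regret in terms of T. We take the following design from that work. A cautious main learner is accompanied by local learners with random rates and priors that favor it, and its rate doubles when they have gained enough. We add a local learner whose exploration cost is proportional to its loss, and a retirement rule that makes the total cost concentrate. We also give a potential argument that covers interleaved regions and all comparators on a single event. The reduction from graphs to regions combines known tools, credited in Section II.

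### A. Notation and Organization

Let G = (V, E) be connected and undirected, with n nodes and rational edge weights $w_e>0$. Its Laplacian has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. Let $[c]=\{1,\dots,c\}$ with c ≥ 2. The cut size Φ(u) of a labeling $u:V\to[c]$ is the total weight of the edges whose ends have different labels. We write κ(Φ) for the largest number of nonempty parts in a partition of V whose crossing edges weigh at most Φ.

In round t, the learner receives a node $v_t$, predicts $\hat y_t\in[c]$, and observes only $\ell_t(\hat y_t)$, where $\ell_t\in[0,1]^c$. Classification is the case $\ell_t(a)=\mathbf 1\{a\ne y_t\}$. Nodes may repeat. We put

$$\hat L_t=\sum_{s\le t}\ell_s(\hat y_s),\qquad L_t(u)=\sum_{s\le t}\ell_s(u(v_s)).$$

The adversary is *oblivious*, meaning that $(v_t,\ell_t)_{t\le T}$ is fixed in advance. By conditioning, this covers random sequences that are independent of the learner's coins, such as nodes chosen from earlier nodes and true labels. The notation $\tilde O$ hides powers of $\ln(cnT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

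Section II reduces the graph to a family of regions and analyzes a learner with a fixed rate. Section III removes the tuning. Section IV gives the lower bounds, and Section V concludes.

## II. ONLINE LEARNING ON A GRAPH WITH A FIXED RATE

### A. From the Graph to Regions

A *region system* on a context set is a family of N subsets, called regions, such that every context lies in at least one and at most H of them. The *size* S(u) of a map u from contexts to [c] is the least number of disjoint regions that cover all contexts and on each of which u is constant.

Our construction uses tree packing, as in Thorup's work on k-cuts [18], and the thin-tree argument of [3]. It then linearizes the tree [12], [6] and places a binary hierarchy on the line [14].

**Lemma 1 (Tree Packing)** *Let x minimize $\sum_e x_e^2/w_e$ over the spanning tree polytope of G. For every labeling u, the edges cut by u have total x-value at most $3\kappa_u$.*

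*Proof.* Write Φ = Φ(u) and κ = κ(Φ). We may assume Φ > 0. Give edge e the cost $x_e/w_e$, and let θ = 2κ/Φ. Suppose that the edges of cost at most θ split V into p connected components.

By first-order optimality, every tree in a convex decomposition of x is a minimum spanning tree for these costs. Each such tree has exactly p − 1 edges of cost above θ. Hence the edges of cost above θ have total x-value p − 1 and total weight at most (p − 1)/θ.

Suppose p > κ. The boundaries of the p components have total weight at most 2(p − 1)/θ, so the κ lightest ones weigh at most 2κ/θ = Φ in total. These κ components and the rest of V form a partition into κ + 1 parts, contradicting the definition of κ. So p ≤ κ, and the cut of u has x-value at most $p-1+\theta\Phi\le3\kappa$. ∎

**Lemma 2 (Regions of a Graph)** *A randomized polynomial-time algorithm builds a region system on V with $N=2n-1$ and $H=\lceil\log_2n\rceil+1$ such that, with probability at least $1-\delta/2$,*

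$$S(u)\le1+12H\beta\kappa_u\quad\text{for all }u,\qquad\text{where }\beta=8+\ln(n^2/\delta).$$

*Proof.* The point x of Lemma 1 is a lexicographically optimal base and is computable in polynomial time [10]. We use two further published facts.

- Swap rounding [7] samples a spanning tree with edge marginals x in polynomial time. For any edge set of x-value at most j, the tree contains at least βj of its edges with probability at most $(e/\beta)^{\beta j}$. This is at most $e^{-\beta j}$, since $\beta\ge e^2$.
- If every two-sided cut of a weighted graph has weight at least 1, then for each integer j ≥ 1 at most $n^{2j}$ such cuts have weight at most j [15].

Every two-sided cut has x-value at least 1, and $\sum_{j\ge1}n^{2j}e^{-\beta j}\le\delta/2$. So with probability at least 1 − δ/2, every such cut, of x-value y say, contains at most $\beta\lceil y\rceil\le2\beta y$ tree edges. Summing over the classes of u and halving shows that u cuts at most $6\beta\kappa_u$ tree edges.

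Order the nodes by first visit in a depth-first tour of the tree. The tour uses each edge twice, so u changes at most $12\beta\kappa_u$ times along this order. Take as regions the intervals of a balanced binary tree over the order. Each change lies inside at most H intervals. The number of maximal intervals on which u is constant is one more than the number of intervals on which it is not. ∎

### B. Algorithm

The basic learner combines experts that may be asleep, in the sense of [9]. In each round at least one expert is awake, and each awake expert recommends a label.

**Algorithm 1** Shifted Weights with rate $\rho\le1/(2c)$

**Input:** positive expert weights $W_i$ that sum to one. In each round:

1. Let q(a) be the fraction of the awake weight that recommends a.
2. Draw $\hat a$ with probability $p(a)=(q(a)-\rho)_+/Z$, where $Z=\sum_a(q(a)-\rho)_+$. Observe $\ell(\hat a)$.
3. Multiply the weight of each awake expert i by $f_i/(1-\rho\ell(\hat a))$. Here $f_i=1-\rho\ell(\hat a)/q(\hat a)$ if i recommended $\hat a$, and $f_i=1$ otherwise.

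Note that $Z\ge1-c\rho$ and $q(\hat a)>\rho$. The update keeps the weights positive and preserves their sum.

### C. Theoretical Analysis

**Lemma 3 (Loss Bound of Shifted Weights)** *Let $\hat L^i_t$ and $L^i_t$ be the losses of Algorithm 1 and of expert i over the rounds up to t in which i is awake. There is a positive supermartingale $Y^i_t$, starting at 1 and changing only in those rounds, such that*

$$\hat L^i_t\le\frac{L^i_t}{1-c\rho}+\frac{\ln Y^i_t+\ln(1/W_{i,0})}{\rho}. \tag{2}$$

*Proof.* Let $Y^i_t=\exp\big(-\rho L^i_t/(1-c\rho)\big)\prod f_i^{-1}$, with the product over those rounds. Suppose that i recommends a. If p(a) = 0, then $f_i=1$. Otherwise,

$$\mathbb E[f_i^{-1}]=1+\frac{p(a)\rho\ell(a)}{q(a)-\rho\ell(a)}\le1+\frac{\rho\ell(a)}Z\le\exp\frac{\rho\ell(a)}{1-c\rho}.$$

So $Y^i$ is a supermartingale. Since $1/(1-z)\ge e^z$ on [0,1), we have $1\ge W_{i,t}\ge W_{i,0}\,e^{\rho\hat L^i_t}\prod f_i$. Taking logarithms gives (2). ∎

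Bounds in terms of the comparator's loss for a fixed finite policy class are due to Allen-Zhu, Bubeck and Li [2]. Suppressing small probabilities goes back to [1], and the supermartingale resembles the one for implicit exploration [17]. We need the pathwise form (2), because it can be combined across many learners.

Take one expert for each region and label, awake on that region. Then (2) gives, with high probability, regret $2c\rho L_T(u)+O(S(u)\ln(cN/\delta)/\rho)$. The best rate depends on both S(u) and $L_T(u)$.

## III. ONLINE LEARNING ON A GRAPH WITH UNKNOWN CUT SIZE

In this section, we work with an arbitrary region system and write $v_t$ for the context.

### A. Algorithm

A main learner runs at a low rate η. Some regions also receive a *probe*, which runs at a higher random rate and tries to beat the main learner there. If the main learner has a large regret on many regions, enough probes have a suitable rate to produce a visible gain. That gain pays for doubling η.

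Let $A=\ln(16cNT^2/\delta)$. A *rate* is a number of the form $2^{-j}/(2c)$ with integer j ≥ 0.

**Algorithm 2** Shifted Weights with Probes

Run *epochs* with budgets $\Lambda=4cA,\,8cA,\,16cA,\dots$. Each epoch starts with the smallest rate η such that $c\eta^2\Lambda\ge A$, and consists of *phases*.

At the start of a phase, discard all learners, set D = 0, and create the following.

- The main learner is Algorithm 1 with rate η and uniform weights on the cN experts (I, a). Expert (I, a) is awake when $v_t\in I$ and recommends a.
- Each region I independently draws $\rho_I$. It equals each rate $\rho\ge2\eta$ with probability η/ρ, and equals 0 with the remaining probability.
- If $\rho_I>0$, region I gets a probe, which is Algorithm 1 with rate $\rho_I$. Its experts are the c constant labels, each of weight 1/(2cN), and a *follower* of weight 1 − 1/(2N).

In each round t:

1. The main learner draws a label $\tilde y_t$. This is the follower's recommendation.
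2. Independently, the round is *main* or *side*, with probability 1/2 each. A side round is assigned to the h-th region containing $v_t$, if there is one, where h is uniform in [H].
3. In a main round, predict $\tilde y_t$, update the main learner, and add the loss to D.
4. In a side round, let the probe of the assigned region predict and update. If there is no such probe, or it is retired, predict $\tilde y_t$. Subtract the loss from D. A probe retires once $\rho_I$ times its total loss exceeds $2\eta\Lambda$.
5. If the loss in this epoch has reached Λ, start the next epoch. Otherwise, if $D\ge128Ac\eta\Lambda$, double η and start a new phase.

At η = 1/(2c), the threshold for D exceeds Λ, so η always remains a rate. Also $1/(2c\eta)\le\sqrt{\Lambda/(4cA)}\le\sqrt T$. Hence at most $\frac12\log_2T\le A/2$ rates exceed η, and an epoch has at most A phases. If weights and probes are created on first use, a round takes O(cH) arithmetic operations.

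### B. Theoretical Analysis

**Theorem 1 (Regret Bound for Region Systems)** *Against an oblivious adversary, with probability at least 1 − δ, Algorithm 2 satisfies*

$$\hat L_t\le L_t(u)+O\Big(HA^2\sqrt{cS(u)L_t(u)}+H^2A^4cS(u)\Big)$$

*for all t ≤ T and all u of finite size. The hidden constant is absolute.*

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^A$ with probability at most $e^{-A}$. We also use two standard concentration bounds.

First, let $z_s\in[0,1]$ be determined before a bit $\iota_s$ that equals 1 with conditional probability π whenever $z_s>0$. For $\varepsilon\in(0,1]$, except with probability $2e^{-A}$,

$$\Big|\sum_{s\le t}\iota_sz_s-\pi\sum_{s\le t}z_s\Big|\le\varepsilon\pi\sum_{s\le t}z_s+\frac A\varepsilon\quad\text{for all }t. \tag{3}$$

This follows from Ville's inequality and $\mathbb E e^{\pm\varepsilon\iota z}\le\exp(\pi(\pm\varepsilon+\varepsilon^2)z)$.

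Second, let X be a sum of independent variables in [0, b]. The exponential moments of ±X/b show that each of the following fails with probability at most $e^{-A}$:

$$X\le2\mathbb EX+bA,\qquad X\ge\tfrac12\mathbb EX-bA. \tag{4}$$

**Lemma 4 (Regret in One Phase)** *Condition on the history before a phase with parameters Λ and η. Put $B=c\eta\Lambda$, and let $R_t(u)$ be the regret to u within the phase through round t. With probability at least 1 − δ/T, the following hold for all rounds t of the phase and all u, where S = S(u).*

*(a) If $cS\le\Lambda$, then $R_t(u)\le531HA\sqrt{cS\Lambda}+47AB$.*

*(b) If $c\eta^2\Lambda\ge AS$, then $R_t(u)\le47AB$. If in addition η is doubled at round t, then $R_t(u)\le-94AB$.*

*Proof.* We use throughout that $A/\eta\le B$, $A\ge1$ and $\Lambda\ge8A$.

Imagine running the phase without line 5 until round $\bar t$. This is the first round at which the loss on main rounds reaches Λ, or T if there is none. The real phase is an initial segment of this run. All sums below are over this run, and $t\le\bar t$.

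Let $\mathcal G$ be generated by the labels $\tilde y_s$, the round types and the assignments. The main learner is updated only in main rounds, and the adversary is oblivious. Therefore **the rates $\rho_I$ and the probes' coins are independent of $\mathcal G$**. The time $\bar t$ and the following quantities are $\mathcal G$-measurable:

$$m_t(I)=\sum_{s\le t:\,v_s\in I}\ell_s(\tilde y_s),\qquad l_t(I,a)=\sum_{s\le t:\,v_s\in I}\ell_s(a),\qquad g_t(I)=m_t(I)-\min_a l_t(I,a).$$

We write $m_t$ for the first sum taken over all contexts. A superscript 0 restricts a sum to main rounds, and a prime restricts it to the rounds assigned to I.

The *gain* of a probe is the sum of $\ell_s(\tilde y_s)-\ell_s(\hat y_s)$ over the rounds it has played. Let $\Gamma_t$ be the total gain of all probes. If $I_1,\dots,I_S$ are the disjoint regions that define S(u), then

$$R_t(u)\le\sum_{j}g_t(I_j)-\Gamma_t,\qquad\sum_jm_t(I_j)=m_t. \tag{5}$$

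*Step 1: The good event.* Apply (3) to the sums m and l, for main rounds (π = 1/2) and for the rounds assigned to I (π = 1/(2H)). Do this with ε = cρ for every rate ρ ≥ η. These applications fail with total probability at most $12cNTe^{-A}$.

We also require $\ln Y^i_t\le A$ at all times, for all experts of the main learner and all constant experts of the probes. For these experts, the last term of (2) is then at most 2A divided by the learner's rate. Steps 3 and 4 add four events, each failing with probability at most $e^{-A}$. The total failure probability is at most $(12cNT+2cN+4)e^{-A}\le\delta/T$.

Since $m^0_t\le\Lambda+1$, inequality (3) with ε = 1/2 gives $m_t\le4(\Lambda+1)+8A$. The value of D after round t is $D_t=2m^0_t-m_t+\Gamma_t$. Using (3) again with ε = cη, we obtain

$$m_t\le6\Lambda,\qquad|D_t-\Gamma_t|\le c\eta m_t+A/\eta\le7B. \tag{6}$$

*Step 2: The main learner.* Fix I and t, let a minimize $l_t(I,a)$, and drop the arguments. With ε = cη, Lemma 3 gives $(1-\varepsilon)m^0\le l^0+2A/\eta$. By (3),

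$$(1-2\varepsilon)m\le(1+\varepsilon)l+4A/\varepsilon+4A/\eta.$$

Either l ≤ m or $g_t(I)<0$. In both cases,

$$g_t(I)\le3c\eta\,m_t(I)+6A/\eta. \tag{7}$$

*Step 3: The probes lose little.* Put $\mu_I=m'_{\bar t}(I)$, so that $\sum_I\mu_I\le6\Lambda$. Given $\mathcal G$, the variables $\min\{\rho_I\mu_I,\eta\Lambda\}$ are independent, and $\mathbb E\rho_I\le A\eta/2$. By (4),

$$\sum_I\min\{\rho_I\mu_I,\eta\Lambda\}\le7A\eta\Lambda. \tag{8}$$

Now condition on $\mathcal G$ and on the rates. Consider the probe of I, with rate ρ. Over the rounds it has played, let k be its loss and $f\le\mu_I$ the follower's loss. Let $Y^I$ be the follower's supermartingale. By Lemma 3,

$$k\le\frac f{1-c\rho}+\frac{\ln Y^I+1/N}\rho.$$

If $\rho\mu_I\le\eta\Lambda$, use $1/(1-c\rho)\le1+2c\rho$. Otherwise, multiply by $1-c\rho$ and use the retirement rule. It gives $\rho k\le2\eta\Lambda+\rho\le3\eta\Lambda$, because $\rho\le A/c\le\eta^2\Lambda$. In both cases,

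$$k-f\le3c\min\{\rho\mu_I,\eta\Lambda\}+\frac{\alpha_I}\eta\big(\ln Y^I+1/N\big). \tag{9}$$

Here $\alpha_I$ equals η/ρ in the first case and $(1-c\rho)\eta/\rho$ in the second. It lies in (0,1] and is fixed by the conditioning.

Take any set of probes determined by $\mathcal G$ and the rates. By concavity, each $(Y^I)^{\alpha_I}$ is a supermartingale. At most one of them changes in a round, so their product over the set is also a supermartingale. By Ville's inequality, (8) and (9), the total gain of the set is at all times at least

$$-21AB-(A+1)/\eta\ge-23AB. \tag{10}$$

We apply (10) to the set of all probes, and once more in Step 4.

*Step 4: Large local regrets end the phase.* If $56cHA\le g_t(I)<28HA/\eta$, there is a unique rate $r=r_t(I)\ge2\eta$ with

$$28HA/r\le g_t(I)<56HA/r.$$

Call I *ripe* at time t if this rate exists and $g_t(I)\ge20cr\,m_t(I)$. Define the potential

$$P_t=\sum_{I\text{ ripe at }t}r_t(I)^{-2}.$$

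Let τ be the first time with $P_\tau\ge49c\Lambda$, if there is one. It is $\mathcal G$-measurable. We claim that the real phase ends by round τ.

Call I *lucky* if it is ripe at τ and $\rho_I=r_\tau(I)$. Fix a lucky I, write r for its rate and ε = cr, and evaluate all sums at τ for the best label. Then l ≤ m. Losses are nonnegative, so by Lemma 3 the loss of the probe up to τ is at most $K=l'/(1-\varepsilon)+2A/r$. By (3),

$$K\le\frac{(1+4\varepsilon)l}{2H}+\frac{2A}\varepsilon+\frac{2A}r,\qquad m'\ge\frac{(1-\varepsilon)m}{2H}-\frac A\varepsilon.$$

Using ε ≥ 2r and ripeness,

$$m'-K\ge\frac{g-5\varepsilon m}{2H}-\frac{7A}{2r}\ge\frac{3g}{8H}-\frac{7A}{2r}\ge\frac{7A}r.$$

Ripeness also gives $m<2.8HA/(cr^2)$, so (3) gives $m'\le3A/(cr^2)$. Hence

$$rK\le rm'\le\frac{3A}{2c\eta}<2\eta\Lambda.$$

Thus the probe has not retired. It has played every round assigned to I, and its gain at τ is at least 7A/r.

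Given $\mathcal G$, the ripe regions are lucky independently, each with probability $\eta/r_\tau(I)$. So $\sum_{I\text{ lucky}}7A/r_\tau(I)$ has mean $7A\eta P_\tau\ge343AB$, and its terms are at most 4B. By (4), it is at least 167AB. Apply (10) to the probes of the regions that are not lucky. With (6), we get

$$D_\tau\ge167AB-23AB-7B\ge128AB,$$

which proves the claim.

*Step 5: Proof of (a).* Let t be a round of the real phase, and evaluate all sums at t − 1. By Step 4, $P_{t-1}<49c\Lambda$. Each region falls into one of four cases.

- It has $g<56cHA$.
- It has $g\ge28HA/\eta$. Then (7) gives $g\le4c\eta m$.
- Its rate r exists, but it is not ripe. Then $g^2<(20crm)(56HA/r)=1120cHAm$.
- It is ripe. Then $g<56HA/r$.

Sum over $I_1,\dots,I_S$, using the Cauchy–Schwarz inequality in the last two cases:

$$\sum_jg(I_j)\le56cHAS+24B+82\sqrt{cHAS\Lambda}+56HA\sqrt{SP_{t-1}}.$$

Since $cS\le\Lambda$, this is at most $530HA\sqrt{cS\Lambda}+24B$. Now use (5) and (10), and add at most 1 for round t.

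*Step 6: Proof of (b).* Here $AS/\eta\le B$, so (6) and (7) give $\sum_jg_t(I_j)\le24B$. By (5) and (10), $R_t(u)\le47AB$. If η is doubled at t, then $\Gamma_t\ge128AB-7B$ by (6). In that case $R_t(u)\le31B-128AB\le-94AB$. ∎

*Proof of Theorem 1.* At most T phases contain a round, so Lemma 4 holds for all of them with probability at least 1 − δ. Fix u and t, put S = S(u), and consider an epoch, truncated at t if necessary. We claim that its regret is at most $720HA^2\sqrt{cS\Lambda}$.

If cS > Λ, this holds because the epoch's loss is at most Λ + 1. Otherwise, call a phase *early* if $c\eta^2\Lambda<AS$, and *late* if not.

Early phases have $B<\sqrt{cAS\Lambda}$, and B doubles from one phase to the next. By Lemma 4(a), their total regret is at most

$$531HA^2\sqrt{cS\Lambda}+94A\sqrt{cAS\Lambda}.$$

The first late phase has $c\eta^2\Lambda<4AS$, since it either starts the epoch or follows an early phase. If it is the only late phase, its regret is at most $94A\sqrt{cAS\Lambda}$. If there are several, all but the last have negative regret by Lemma 4(b). Moreover, if the second-to-last has parameter B, the last two contribute at most $-94AB+47A\cdot2B=0$. This proves the claim.

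If round t lies in the first epoch, then $\hat L_t\le4cA+1$ and the theorem holds. Otherwise, the current budget is at most $2\hat L_t$. Summing the claim over the doubling budgets gives

$$\hat L_t\le L_t(u)+Q\sqrt{\hat L_t},\qquad Q=O(HA^2\sqrt{cS}).$$

Hence $\hat L_t\le L_t(u)+Q\sqrt{L_t(u)}+Q^2$. ∎

**Theorem 2 (Regret Bound on a Graph)** *Let G be connected, undirected and weighted, and put $\lambda=\ln(cnT/\delta)$. Run Algorithm 2 with failure probability δ/2 on the regions of Lemma 2. Against an oblivious adversary, with probability at least 1 − δ,*

$$\hat L_t\le L_t(u)+O\Big(\lambda^4\sqrt{c\,\kappa_uL_t(u)}+\lambda^8c\,\kappa_u\Big)$$

*for all t ≤ T and all $u:V\to[c]$.*

*Proof.* In Theorem 1, H and A are O(λ), and $S(u)=O(\lambda^2\kappa_u)$ by Lemma 2. ∎

The regret never exceeds T, so it is also $O(\lambda^4\sqrt{c\kappa_uT})$. We record four consequences, all for an oblivious adversary.

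*Spectral form.* Take a partition into κ = κ(Φ) parts with cut weight at most Φ. Its normalized indicator vectors are orthonormal, and their Laplacian quadratic forms sum to at most 2Φ. Ky Fan's inequality gives $\sum_{i\le\kappa}\sigma_i\le2\Phi$. Therefore $\kappa\le d+2\Phi/\sigma_{d+1}$, and

$$\hat L_T-L_T(u)=\tilde O\Big(\min_{1\le d<n}\sqrt{cT\big(d+\Phi(u)/\sigma_{d+1}\big)}\Big).$$

*Model selection.* The class $\Pi_\Phi$ of labelings with cut size at most Φ has at least $c^{\kappa(\Phi)}$ members. So the regret to $\Pi_\Phi$ is $\tilde O(\sqrt{cT\ln|\Pi_\Phi|})$ for all Φ simultaneously.

*Effective resistances.* Let $R_e$ be the effective resistance across e. The vector $(w_eR_e)_e$ lies in the spanning tree polytope (see [6]), so it can replace x in Lemma 2. Using the regions of both orders doubles N and H. It replaces $\kappa_u$ by the smaller of $\kappa_u$ and $1+\sum_{e\text{ cut by }u}w_eR_e$.

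*Changing labelings.* Use $(v_t,t)$ as the context, and take as regions the products of a graph region and a dyadic time interval. Any time interval is a disjoint union of $O(\log 2T)$ dyadic ones. So (1) also holds against comparators that use $u_1,\dots,u_k$ on consecutive time intervals, with $\sum_i\kappa_{u_i}$ in place of $\kappa_u$. On a single node, this gives switching regret $\tilde O(\sqrt{ckL}+ck)$ with high probability, where neither k nor the comparator's loss L is known.

## IV. LOWER BOUNDS

In this section, we show how far Theorem 2 is tight and why the adversary must be oblivious.

### A. Learners That Know the Cut Size

**Theorem 3 (Lower Bounds)** *Fix G, Φ ≥ 0, an integer L ≥ 0, and a learner that may know them. Put κ = κ(Φ). In each case below, there are a fixed sequence and a labeling u, with Φ(u) ≤ Φ and loss at most L, for which the expected regret is at least the stated amount.*

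*(a) For general losses with repeated nodes: $(\sqrt{c\kappa L}+c\kappa)/60$, within $\max\{L,c\kappa\}$ rounds.*

*(b) For classification losses: $\sqrt{ckL}/240$, within L rounds. Here c ≥ 5, k ≥ 1 is an integer, L ≥ ck, and V must contain $r=\lfloor\sqrt{kL/c}\rfloor$ disjoint nonempty sets, each with boundary weight at most Φ/k. No node repeats if each set has at least $\lfloor L/r\rfloor$ nodes.*

*Proof.* By averaging, it suffices to give random sequences that are independent of the learner.

(a) Choose one node from each part of a partition that attains κ. Every labeling that is constant on the parts has cut size at most Φ.

If L < cκ, give each chosen node an independent uniform label and present it c times. The first j guesses at a node are all wrong with probability at least 1 − j/c. So the learner makes at least $\kappa(c-1)/2\ge c\kappa/4$ mistakes in expectation, while the true labeling makes none.

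If L ≥ cκ, let $s=\lfloor L/\kappa\rfloor\ge c$. By [4, Theorem 5.1], there is a distribution on s-round loss sequences on which every algorithm has expected regret at least $\sqrt{cs}/20$ to the best action. Run an independent copy at each chosen node, and let u take the best action on each part. The regret is at least $\sqrt{c\kappa L}/(20\sqrt2)$. Both cases give the stated bound.

(b) Note that r ≥ k. Use one block of $s=\lfloor L/r\rfloor$ rounds for each of the r sets, presenting nodes of that set. In every round, the label is 1 with probability 1/3. Otherwise it is determined by the type of the block.

- In an *ordinary* block, it is drawn afresh and uniformly from $\{2,\dots,c\}$.
- In a *special* block, it equals a label z, drawn uniformly from $\{2,\dots,c\}$ once for the block.

A block is special with probability p = k/(2r), unless k special blocks have already occurred. Let u equal z on each special set and 1 elsewhere. Then Φ(u) ≤ Φ. Since u always predicts the most likely label, every round has nonnegative expected regret.

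By Markov's inequality, each block starts with fewer than k earlier special blocks with probability at least 1/2. Condition on such a history. Let ν be the expected number of predictions other than 1 if the block is ordinary. Each such prediction costs at least 1/6. So if ν > (c − 1)/4, the block contributes at least $(1-p)(c-1)/24\ge c/60$.

Suppose instead that ν ≤ (c − 1)/4. Couple the ordinary and special runs, using the same learner coins and the same rounds with label 1. The runs agree until the ordinary run predicts z, or correctly predicts a label other than 1. Since z is independent of the ordinary run, this has probability at most $5\nu/(3(c-1))<1/2$. So with probability at least 1/2, the special run never predicts z. Its expected regret is at least s/6, and the block contributes at least $ps/6\ge c/24$.

The total regret is at least $(r/2)(c/60)\ge\sqrt{ckL}/240$. ∎

On an unweighted graph of maximum degree Δ with Φ ≥ Δ, take single nodes and $k=\lfloor\Phi/\Delta\rfloor$. Then $\kappa\le\Phi+1\le3\Delta k$. For bounded Δ and c ≥ 5, with repeated nodes allowed, Theorem 2 is therefore tight for classification up to logarithmic factors whenever $ck\le L\le cn^2/k$. On a path, segments give the same conclusion without repeated nodes for $ck\le L\le n$.

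### B. Adversaries That See the Predictions

The following argument adapts a construction of [16] to classification.

**Proposition 1 (Adaptive Adversaries)** *Let c = 5, let G be the unweighted path on T nodes, and let δ = 1/T. For large T, no learner has the guarantee of Theorem 2 when nodes may depend on its earlier predictions.*

*Proof.* Present a node until the learner predicts a label other than 1, and then move to the next node. In the first world, all nodes are ordinary in the sense above. In the second, all nodes are special, with independent labels z.

Each node receives at most one prediction other than 1, and feedback on the prediction 1 reveals nothing about z. So the learner's observations have the same law in both worlds. Let ν be the expected number of predictions other than 1.

In the first world, the expected regret to the constant labeling 1 is at least ν/6. The guarantee forces $\nu=\tilde O(\sqrt T)$.

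In the second world, let u equal z on each visited node and keep its last value on the rest of the path. Then $\mathbb E\kappa_u\le\nu+1$. By Jensen's inequality, the guarantee bounds the expected regret by $\tilde O(T^{3/4})$. However, in each round u is correct with probability 2/3, and the learner with probability at most 1/3. The expected regret is thus at least T/3, a contradiction. ∎

## V. CONCLUSIONS

Against an oblivious adversary, a bandit learner on a graph needs neither a noise model nor prior knowledge of the cut size or the noise level. For general losses with repeated nodes, one efficient algorithm matches the best tuned learner on every connected undirected weighted graph, up to logarithmic factors. For classification, the same upper bound holds on all these graphs, but we proved matching lower bounds only in the cases described in Section IV. We have not optimized the constants or the logarithmic factors, and we do not know whether any logarithmic price for adaptation is necessary.
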